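# Area-law code states cannot approximate the quantum capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational lower bounds on the quantum capacity optimize the coherent information over structured inputs. The interleaved local unitary ansatz of Zhu, Mao, Fang and Wang obeys a one-dimensional area law, as does every matrix product state of bounded bond dimension. We show that this restriction can be costly at every blocklength and every reference dimension, even for channels with one or two input qubits. First, we give a family of qubit-input channels with capacity $\Theta(\eta)$ on which area-law inputs achieve only $o(\eta)$ as $\eta\to0$. To reach any sufficiently small fixed fraction of this capacity, a mutual information of $\Theta(\log(1/\eta))$ across the cuts of the input is necessary and sufficient. Second, for every small $\varepsilon$ we give a channel with two input qubits, fixed output dimension and capacity close to one, for which additive accuracy $\varepsilon$ requires bond dimension $2^{\Omega(\varepsilon^{-1/48})}$. The same limits hold for one-way distillation from the Choi states with instruments built from one-dimensional local circuits.

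## 1 Introduction

The quantum capacity of a channel is the regularized coherent information [Llo97, Sho02, Dev05],

$$Q(\mathcal N)=\sup_n\max_\rho\frac1n I_c(\rho,\mathcal N^{\otimes n}).$$

Correlations between channel uses can increase the rate [DSS98, SY08]. Every input $\rho$ therefore certifies a lower bound, and the task is to find good inputs in a space of exponential dimension.

Zhu, Mao, Fang and Wang [ZMFW25] approach this task by Riemannian optimization. They prepare an $n$-use code state with two sweeps of nearest-neighbour unitaries, so the number of parameters is linear in $n$. This *interleaved local unitary ansatz* improves earlier rates for several channels. They note that it need not reach every input, and they identify the evaluation of entropies as the obstacle to larger $n$. This leaves two questions:

- With that obstacle removed, does the ansatz always recover a constant fraction of the capacity?
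- If more sweeps or a larger bond dimension are allowed, how fast must they grow with the accuracy?

The closest earlier results concern blocklength. Cubitt et al. [CEM+15] showed that unboundedly many uses may be needed to detect capacity, using channels of growing dimension. Iyer et al. [IGA+26] showed that the blocklength needed diverges near antidegradable channels of full Kraus rank. Such results do not limit the bond dimension, since repetition codes and Shor codes of any length have bond dimension at most four.

The recent uncomputability of $Q$ [Unc26] does bear on bond dimension. Cutting an input of bond dimension $D$ into blocks of length $m$ loses at most $(2\log D)/m$ in rate, so no computable $D$ gives a prescribed additive accuracy for all finite-dimensional channels. That argument concerns additive error over channels of arbitrary size. To our knowledge, no unbounded multiplicative gap was known for bounded bond dimension at fixed channel dimensions, and no superpolynomial lower bound on the bond dimension was known for two input qubits.

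### 1.1 Main results

Our converse bounds use only one property of the input.

**Definition 1.** The *cut information* of a state $\rho$ on $A_1\cdots A_n$ is $I_{\rm cut}(\rho)=\max_t I(A_{\le t};A_{>t})_\rho$. For $\kappa\ge0$, the *area-law coherent information* is

$$Q_\kappa(\mathcal N)=\sup\Big\{\tfrac1nI_c(\rho,\mathcal N^{\otimes n}):\ n\ge1,\ I_{\rm cut}(\rho)\le\kappa\Big\}.$$

Thus $Q_0=Q^{(1)}$, and $Q_\kappa$ increases to $Q$. A matrix product code state of bond dimension $D$ has $I_{\rm cut}\le2\log D$, however its reference system is distributed along the chain.

Let $\mathcal M$ measure a uniformly random Pauli operator $X$, $Y$ or $Z$ on a qubit and output the basis and the outcome. For a qubit-input channel $\mathcal N$, define the *diluted channel*

$$\mathcal N_\eta=(1-\eta)\mathcal M\oplus\eta\,\mathcal N,$$

where the receiver learns which branch occurred. Let $\mathcal D$ be the qubit depolarizing channel at its hashing point, whose error probability $p\approx0.1893$ solves $h(p)+p\log3=1$.

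**Theorem 1 (No constant-factor approximation).** There are absolute constants $c,C,\eta_0>0$ such that the following hold for $0<\eta\le\eta_0$.

1. We have $c\eta\le Q(\mathcal D_\eta)\le\eta$. A matrix product state of bond dimension at most $C\eta^{-2}$ has coherent information at least $c\eta$ per use.
2. For every $\kappa\ge0$,
$$Q_\kappa(\mathcal D_\eta)\le C\eta\Big(\frac{1+\kappa}{\log(1/\eta)}\Big)^{1/8}.$$

Consequently, for fixed $0<\alpha\le c$, the cut information needed to reach $\alpha Q(\mathcal D_\eta)$ is $\Theta(\log(1/\eta))$ as $\eta\to0$.

Our second channel, $\mathcal L_\eta$, has a key qubit $P$ and a shield qubit $S$ as input. The receiver always gets $P$ and learns all the random choices below.

- With probability $\eta$, the channel chooses $\theta\in\{X,Y,Z\}$ uniformly, applies the controlled-$\theta$ gate from $P$ to $S$, and discards $S$.
- Otherwise $S$ is delivered, erased, or sent through $\mathcal M$, with probability $1/3$ each.

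The first branch is a qubit version of the channel of Leung, Li, Smith and Smolin [LLSS14]. The use of erasure to assist it follows Smith and Yard [SY08].

**Theorem 2 (Stretched-exponential bond dimension).** There are absolute constants $c,C>0$ such that, for $0<\eta\le1/4$ and $\kappa\ge0$,

$$\Big|Q(\mathcal L_\eta)-1+\frac\eta2\Big|\le C\eta^{3/2},\qquad Q_\kappa(\mathcal L_\eta)\le1-\frac\eta2-\frac{c\,\eta}{(1+\kappa)^{16}}+8\eta^2 .$$

In particular, let $\varepsilon$ be sufficiently small and $\eta=\varepsilon^{2/3}$. Every input whose rate is at least $Q(\mathcal L_\eta)-\varepsilon$, at any blocklength, has $I_{\rm cut}=\Omega(\varepsilon^{-1/48})$. If it is a matrix product state, its bond dimension is $2^{\Omega(\varepsilon^{-1/48})}$.

**Corollary 3 (Local circuits).** Let $\mathcal N$ have input dimension $d$. Consider circuits in which at most $t$ gates, each acting on two $d$-dimensional systems, cross each cut of the chain.

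1. A code state prepared by such a circuit from a product state has rate at most $Q_{4t\log d}(\mathcal N)$. The ansatz of [ZMFW25] has $t\le2$. For every $n$ and $|R|$, it therefore certifies at most a fraction $O((\log(1/\eta))^{-1/8})$ of $Q(\mathcal D_\eta)$.
2. The same bound holds for the coherent information per copy obtained from the Choi state of $\mathcal N$ by such a circuit, with product ancillas and a final product-basis measurement of the ancillas. For $\mathcal D_\eta$ and $\mathcal L_\eta$, the one-way distillable entanglement of the Choi state equals $Q$.

### 1.2 Structure of the paper

Section 2 collects notation and two known inequalities. Section 3 proves the upper bounds on $Q_\kappa$. Section 4 constructs inputs that exceed them and completes the proofs. Section 5 discusses what remains open.

## 2 Preliminaries

Systems are finite-dimensional, logarithms have base two, and $h$ is the binary entropy. We write $I_c(\rho,\mathcal N)=H(\mathcal N(\rho))-H(\mathcal N^c(\rho))$ and $Q^{(1)}(\mathcal N)=\max_\rho I_c(\rho,\mathcal N)$. The symbols $c,C$ and $O(\cdot)$ refer to absolute constants that may change from line to line. A *contraction* is an operator of norm at most one.

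Branch labels and the outcomes of $\mathcal M$ are known to both the receiver and the environment. Entropies are conditioned on them. In particular, if $L$ is the set of uses on which $\mathcal N$ acts and $y$ lists the other outcomes, then

$$I_c(\rho,\mathcal N_\eta^{\otimes n})=\mathbb E_{L,y}\,I_c(\rho_{L|y},\mathcal N^{\otimes L}).\tag{1}$$

Since $I_c(\rho_{L|y},\mathcal N^{\otimes L})\le|L|$, this gives $Q(\mathcal N_\eta)\le\eta$.

**Fact 1 (Continuity [Win16]).** If $A$ is a qubit and $\epsilon=\frac12\|\rho_{AB}-\tau_{AB}\|_1$, then

$$|H(A|B)_\rho-H(A|B)_\tau|\le2\epsilon+(1+\epsilon)\,h\big(\tfrac{\epsilon}{1+\epsilon}\big)\le C\sqrt\epsilon .$$

**Fact 2 (Recovery [FR15, JRS+18]).**

(a) There is a channel $\mathcal R:\Omega\to\Omega U$ with $\|\rho_{U\Omega F}-\mathcal R(\rho_{\Omega F})\|_1\le2\sqrt{I(U;F|\Omega)_\rho}$.

(b) Let $\operatorname{supp}\rho\subseteq\operatorname{supp}\tau$ and let $\mathcal E$ be a channel. There is a channel $\mathcal R$ with $\mathcal R\mathcal E(\tau)=\tau$ and

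$$\|\rho-\mathcal R\mathcal E(\rho)\|_1\le2\sqrt{D(\rho\|\tau)-D(\mathcal E(\rho)\|\mathcal E(\tau))}.$$

These are the published fidelity bounds combined with the Fuchs–van de Graaf inequality.

## 3 Upper bounds on the area-law coherent information

In this section we prove two statements about area-law states and deduce a converse from each.

### 3.1 Channels diluted by random measurements

We first show that random Pauli measurements leave little long-range correlation in an area-law state. Similar behaviour is known for generic measurements of gapped ground states [CWG+23] and for monitored memories [FHH21]. We need a bound that holds for every state, including one tailored to the channel.

Fix a state $\rho$ on $n$ qubits with $I_{\rm cut}(\rho)\le\kappa$, and let $\eta\le1/2$. Let $\mathcal M_\eta$ be the seven-outcome measurement that returns $\perp$ with probability $\eta$ and otherwise applies $\mathcal M$. Its outcome on $A_t$ is $M_t$. Sites outside $[n]$ are trivial systems with constant outcomes.

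Let $\phi_y$ be the six Pauli eigenprojectors. Every operator $\Gamma$ on $AF$ satisfies $\Gamma=\frac13\sum_y(3\phi_y-\mathbb 1)\otimes\operatorname{Tr}_A(\phi_y\Gamma)$. Hence

$$\|\Gamma\|_1\le6\,\|\mathcal M_\eta(\Gamma)\|_1.\tag{2}$$

For a finite set $K\subset(-\infty,T]$, define

$$J(K,T)=H(M_K\,|\,M_{\le T\setminus K}A_{>T}),\qquad G(K,T)=I(M_K;A_{>T}\,|\,M_{\le T\setminus K}).$$

By data processing, $J$ is nondecreasing in $T$, $G$ is nonincreasing in $T$, and $G(K,T)\le I(A_{\le T};A_{>T})$. By the chain rule, adding a site to $K$ raises $J$ by an amount in $[0,\log7]$, which is zero for a trivial site.

**Lemma 4.** Let $\max K<j\le T$ and $x=J(K,T)-J(K,j-1)$. Then

$$G(K\cup\{j\},T)\ge G(K,T)+G(\{j\},T)-Cx^{1/4}.$$

*Proof.* Put $U=M_K$, $W=M_{<j\setminus K}$, $M'=M_{(j,T]}$ and $F=A_{>T}$. The chain rule gives

$$G(K\cup\{j\},T)=I(U;F|WM')+G(\{j\},T).$$

Since $H(U|WM')\ge H(U|WM_jM')$, it suffices to show that $y:=H(U|WM'F)-J(K,T)$ is at most $Cx^{1/4}$.

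Let $\Omega$ purify $UWA_{\ge j}$. Dilate the measurements on sites $j,\dots,T$ as $A_t\to M_tE_t$, where $E_t$ contains a copy of $M_t$. Put $E'=E_{(j,T]}$. Duality of conditional entropy gives

$$x=I(U;E_jE'|\Omega),\qquad x+y=I(U;A_jE'|\Omega).$$

As $I(U;E'|\Omega)\le x$, we obtain $y\le I(U;A_j|\Omega E')$.

Also $I(U;M_jE'|\Omega)\le x$. Take $\mathcal R:\Omega\to\Omega U$ from Fact 2(a). It commutes with the measurement of $A_j$, so (2) yields

$$\|\rho_{U\Omega A_jE'}-\mathcal R(\rho_{\Omega A_jE'})\|_1\le12\sqrt x .$$

Data processing and Fact 1 now give

$$I(U;A_j|\Omega E')_\rho\le H(A_j|U\Omega E')_{\mathcal R(\rho)}-H(A_j|U\Omega E')_\rho\le Cx^{1/4}.\qquad\square$$

The average correlation at range $a$ is $\iota(a)=\frac1n\sum_{i=1}^nG(\{i\},i+a)$. It is nonincreasing in $a$. The next lemma shows that well-separated ranges each use up their own share of the cut information.

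**Lemma 5.** For integers $\Lambda\ge4$ and $k\ge1$,

$$\iota(2\Lambda^k)\le\frac\kappa k+C\Lambda^{-1/4}.$$

*Proof.* Choose independent integers $a_r$, uniform in $[\Lambda^r,2\Lambda^r)$, for $r=1,\dots,k$. Let $K_r(T)=\{T-a_r,\dots,T-a_k\}$. For $r<k$, apply Lemma 4 with $K=K_{r+1}(T)$ and $j=T-a_r$, and call its parameter $x_{r,T}$. The error term is needed only for the $n$ values of $T$ with $j\in[n]$.

We claim that $\mathbb E\sum_Tx_{r,T}\le Cn/\Lambda$. For a list $\mathbf b$ of distinct nonnegative integers, set $\bar J(\mathbf b)=\sum_{T\in\mathbb Z}J(\{T-b_s\}_s,T)$. With $\mathbf a=(a_s)_{s>r}$ and $b=a_r+1$, a shift of the summation variable gives

$$\sum_Tx_{r,T}=\bar J(\mathbf a)-\bar J(\mathbf a-b).$$

Let $a'_s$ be $a_s-b$ reduced modulo $\Lambda^s$ into $[\Lambda^s,2\Lambda^s)$. Then $\mathbf a'$ has the same law as $\mathbf a$, and $\Pr[a_s'\ne a_s-b]\le2\Lambda^{r-s}$. Two lists that differ in $m$ entries have values of $\bar J$ within $mn\log7$ of each other. Summing over $s>r$ proves the claim.

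By concavity, the expected error at step $r$, summed over $T$, is at most $Cn\Lambda^{-1/4}$. Therefore

$$n\kappa\ \ge\ \mathbb E\sum_TG(K_1(T),T)\ \ge\ n\sum_{r=1}^k\mathbb E\,\iota(a_r)-Cnk\Lambda^{-1/4}.$$

The result follows because $\iota(a_r)\ge\iota(2\Lambda^k)$. $\square$

**Proposition 6.** For every qubit-input channel $\mathcal N$, $0<\eta\le1/2$ and $\kappa\ge0$,

$$Q_\kappa(\mathcal N_\eta)\le\eta\,Q^{(1)}(\mathcal N)+C\eta\Big(\frac{1+\kappa}{\log(1/\eta)}\Big)^{1/8}.$$

*Proof.* In (1), use subadditivity for the output entropy and the chain rule for the environment entropy. After data processing, this gives

$$I_c(\rho,\mathcal N_\eta^{\otimes n})\le\eta nQ^{(1)}(\mathcal N)+\mathbb E_L\sum_{i\in L}I(A_i;A_{L\cap(i,n]}\,|\,M_{L^c}).$$

Condition on $i\in L$ and put $T=i+a$. The set $L$ meets $(i,T]$ with probability at most $\eta a$, and the summand is at most $2$. Otherwise we may replace everything to the right of $T$ by $A_{>T}$. The expected summand is thus at most

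$$2\eta a+I(A_i;A_{>T}\,|\,M_{\le T\setminus i}).$$

Compare the state in the last term with the one in which $A_i$ and $A_{>T}$ are independent given the outcomes. Pinsker's inequality, (2) and Fact 1 bound this term by $CG(\{i\},T)^{1/4}$. Hence

$$\tfrac1nI_c(\rho,\mathcal N_\eta^{\otimes n})\le\eta\big[Q^{(1)}(\mathcal N)+2\eta a+C\iota(a)^{1/4}\big].$$

Let $z=(1+\kappa)/\log(1/\eta)$. Since $Q(\mathcal N_\eta)\le\eta$, we may assume that $z$ is below a small absolute constant. Take

$$\Lambda=\lceil z^{-2}\rceil,\qquad k=\Big\lfloor\frac{\log(1/\eta)}{2\log\Lambda}\Big\rfloor,\qquad a=2\Lambda^k\le2\eta^{-1/2}.$$

As $\log(1/\eta)\ge1/z$, we have $k\ge1$ and $\eta a\le Cz$. Lemma 5 gives $\iota(a)\le4z\log\Lambda+C\sqrt z\le C\sqrt z$. $\square$

### 3.2 An uncertainty relation that area-law states cannot saturate

Let $\rho$ be a state of qubits $S_1,\dots,S_n$, with purification $\psi$. Fix a site $i$, and let $X,Y,Z$ denote the Pauli operators on $S_i$.

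A *pattern* $\ell$ labels each other qubit as delivered ($\mathsf B$), erased ($\mathsf E$), or measured in one of the three Pauli bases. We use the following notation.

- $W$ consists of the delivered qubits and the measurement outcomes.
- $\mathcal A_\ell$ is the algebra generated by all operators on the delivered qubits and by the measured Pauli operators.
- $H(\theta|\ell)$ is the entropy of the outcome of $\theta\in\{X,Y,Z\}$ given $W$.
- $\bar\ell$ is $\ell$ with $\mathsf B$ and $\mathsf E$ exchanged. The algebras $\mathcal A_\ell$ and $\mathcal A_{\bar\ell}$ commute.

By the uncertainty relation of [BCC+10], every term in

$$s(\ell)=\sum_{\theta\ne\theta'}\big[H(\theta|\ell)+H(\theta'|\bar\ell)-1\big]$$

is nonnegative. Draw the labels independently. Each of $\mathsf B$ and $\mathsf E$ has probability $\beta\in[1/4,1/3]$, and the three bases are equally likely. With $\theta$ uniform, put

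$$\sigma_i=2\,\mathbb E\,H(\theta|\ell)-1=\tfrac16\,\mathbb E\,s(\ell),\qquad\sigma=\frac1n\sum_i\sigma_i .$$

**Proposition 7.** If $I_{\rm cut}(\rho)\le\kappa$, then $\sigma\ge c(1+\kappa)^{-16}$.

The idea is that saturation forces $W$ to hold either the whole purification of $S_i$ or none of it, and that one measured bit cannot switch between these cases. Under an area law, exchanging the labels in a short block must switch between them.

We work with least-squares estimators [Per71]. Let $O_\theta$ minimize $\|\psi-\theta O\psi\|$ over Hermitian $O\in\mathcal A_\ell$. Clipping its spectrum to $[-1,1]$ does not increase the error, so we take $O_\theta$ to be a contraction. Set

$$a_\theta=\theta O_\theta,\quad u_\theta=a_\theta\psi,\quad v_\theta=\psi-u_\theta,\quad q_\theta=\|u_\theta\|^2,\quad\epsilon(\ell)=\max_{\theta,\theta'}\|u_\theta-u_{\theta'}\|.$$

The vector $u_\theta$ is an orthogonal projection of $\psi$ for the real inner product. Thus

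$$\operatorname{Re}\langle v_\theta|\theta N|\psi\rangle=0\quad\text{for all Hermitian }N\in\mathcal A_\ell.\tag{3}$$

For a set $I$ of sites, let $\ell|_I$ be $\ell$ with every label outside $I$ replaced by $\mathsf E$.

**Lemma 8.** We have

(a) $\|u_\theta(\ell)-u_\theta(\ell|_I)\|^2\le4\sqrt{H(\theta\,|\,\ell|_I)-H(\theta|\ell)}$,

(b) $\epsilon(\ell)\le4s(\ell)^{1/4}$.

*Proof.* Let $\chi(\omega\|\tau)$ be the maximum of $2\operatorname{Tr}T(\omega-\tau)-\operatorname{Tr}T^2\tau$ over Hermitian contractions $T$. Take $\mathcal R$ from Fact 2(b), replace $T$ by $\mathcal R^\dagger(T)$, and use $\mathcal R^\dagger(T)^2\le\mathcal R^\dagger(T^2)$. This gives

$$\chi(\omega\|\tau)-\chi(\mathcal E(\omega)\|\mathcal E(\tau))\le4\sqrt{D(\omega\|\tau)-D(\mathcal E(\omega)\|\mathcal E(\tau))}.\tag{4}$$

Let $\rho_{\theta W}$ be the state after $\theta$ is measured. Then

$$D(\rho_{\theta W}\|\tfrac{\mathbb 1}2\otimes\rho_W)=1-H(\theta|\ell),\qquad\chi(\rho_{\theta W}\|\tfrac{\mathbb 1}2\otimes\rho_W)=q_\theta .$$

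For the second identity, pinch $T$ to the form $N_0+\theta N$ with $N_0,N\in\mathcal A_\ell$. The objective becomes $2\langle\theta N\rangle-\langle N^2\rangle-\langle N_0^2\rangle$, whose maximum is $q_\theta$.

Part (a) follows from (4), because the two vectors are projections onto nested subspaces and their squared distance is $q_\theta(\ell)-q_\theta(\ell|_I)$.

For (b), we use the data-processing form of the uncertainty relation, as in [BWW16]. Copy each measured qubit coherently in its basis, so that $W$ and the system $W'$ of $\bar\ell$ are disjoint. This isometry preserves the distances between the vectors $u_\theta$. Let $V\supseteq W$ be the complement of $S_iW'$, and put $\omega=\psi_{S_iV}$ and $\tau=(\omega+Z\omega Z)/2$. Then $D(\omega\|\tau)=H(Z|\bar\ell)$.

Measuring $X$ and keeping $W$ maps $(\omega,\tau)$ to $(\rho_{XW},\frac{\mathbb 1}2\otimes\rho_W)$. The resulting loss of relative entropy is at most $s(\ell)$.

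Let $t$ be the real projection of $\psi$ onto the vectors $T\psi$ with $T$ Hermitian on $S_iV$ and $ZTZ=-T$. By clipping, $t$ is attained by a contraction, so $\|t\|^2\le\chi(\omega\|\tau)$. This subspace contains the one defining $u_X$. Hence (4) gives

$$\|t-u_X\|^2=\|t\|^2-q_X\le4\sqrt{s(\ell)}.$$

The same holds for $u_Y$, so $\|u_X-u_Y\|\le4s(\ell)^{1/4}$. The other pairs are symmetric. $\square$

From now on write $u=u_X$, $v=\psi-u$ and $\Pi=O_X^2$.

**Lemma 9.** Let $\approx$ denote equality up to $O(\epsilon(\ell))$. Let $N\in\mathcal A_\ell$ be a contraction, and let $N'$ be a contraction commuting with $\mathcal A_\ell$ and with all operators on $S_i$. For every $\theta$,

(a) $\Pi\psi\approx u$ and $\Pi v\approx0$,

(b) $\langle v|\theta N|\psi\rangle\approx0$,

(c) $\langle u|\theta N'|\psi\rangle\approx0$ and $\langle u|\theta N'|u\rangle\approx0$.

*Proof.* (a) Put $\epsilon=\epsilon(\ell)$ and $\gamma_\theta=\|a_\theta v_\theta\|$. Equation (3) with the operator $O_\theta^3$ gives $\gamma_\theta^2=\operatorname{Re}\langle v_\theta|a_\theta u_\theta\rangle$. Since $a_Xa_Y+a_Ya_X=Z\cdot\mathrm i[O_X,O_Y]$, it also gives

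$$\operatorname{Re}\langle v_Z|a_Xu_Y\rangle+\operatorname{Re}\langle v_Z|a_Yu_X\rangle=0.\tag{5}$$

Substitute $v_Z=v_X+(u_X-u_Z)$ and $a_Xu_Y=u_X-a_Xv_X+a_X(u_Y-u_X)$. Using $\operatorname{Re}\langle u_X-u_Z|u_X\rangle\ge(q_X-q_Z)/2$, we find

$$\operatorname{Re}\langle v_Z|a_Xu_Y\rangle\ge\gamma_X^2-2\epsilon\gamma_X-\epsilon^2+\tfrac12(q_X-q_Z).$$

Sum over the six permutations of $X,Y,Z$. The left sides cancel by (5), and the $q$ terms cancel. Thus $\sum_\theta(\gamma_\theta-\epsilon)^2\le6\epsilon^2$, so $\gamma_\theta\le4\epsilon$. Finally, $u-\Pi\psi=a_Xv$ and $\Pi v=a_X(a_Xv)$.

(b) Apply (3) to $N\Pi+\Pi N^\dagger$. By (a), $\operatorname{Re}\langle v|\theta N|u\rangle\approx0$. Replacing $N$ by $\mathrm iN$ shows that $\langle v|\theta N|u\rangle\approx0$. If $N$ is Hermitian, then $\langle v|\theta N|v\rangle$ is real, so (3) shows that it is also $\approx0$. Add the two terms, and split a general $N$ into Hermitian parts.

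(c) The operator $\theta N'$ commutes with $a_\theta$ and anticommutes with $a_{\theta'}$ for $\theta'\ne\theta$. Since $a_\theta\psi\approx u\approx a_{\theta'}\psi$, the number $\langle u|\theta N'|\psi\rangle$ is close to both $\langle\psi|\theta N'|u\rangle$ and its negative. This proves the first claim. By (a),

$$\langle u|\theta N'|u\rangle\approx\langle\Pi u|\theta N'|\psi\rangle\approx\langle u|\theta N'|\psi\rangle.\qquad\square$$

**Lemma 10.** Suppose that $\ell_0$ and $\ell_1$ differ only at one qubit $j$. Suppose also that $j$ changes from erased to $Z$-measured, or from $Z$-measured to delivered. Then

$$\|u(\ell_1)-u(\ell_0)\|^2\le C\big(s(\ell_0)+s(\ell_1)\big)^{1/8}.$$

*Proof.* Use subscripts $0,1$ for the two patterns, so that $\mathcal A_0\subset\mathcal A_1$. Put $\epsilon=\epsilon(\ell_0)+\epsilon(\ell_1)$ and $w=u_1-u_0=v_0-v_1$. We show that, in the vector $w$, the qubit $S_i$ is nearly decoupled both from $\mathcal A_0$ and from the commutant of $\mathcal A_1$.

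Let $N\in\mathcal A_0$ be a contraction. For $l\le k$, Lemma 9(a,b) gives

$$\langle v_k|\theta N|v_l\rangle=\langle v_k|\theta N(\mathbb 1-\Pi_l)|\psi\rangle+O(\epsilon)=O(\epsilon).$$

The case $l>k$ follows by complex conjugation. Therefore

$$\langle w|\theta N|w\rangle=O(\epsilon).\tag{6}$$

Next, $\langle v_1|\Pi_0|v_1\rangle=\langle v_1|u_0\rangle-\langle v_1|\Pi_0|u_1\rangle+O(\epsilon)$. Both inner products on the right have the form in Lemma 9(b) for $\ell_1$. Hence $\|\Pi_0v_1\|=O(\sqrt\epsilon)$, and so $\Pi_0u_1=u_0+O(\sqrt\epsilon)$.

Let $N'$ be a contraction commuting with $\mathcal A_1$ and with the operators on $S_i$. Lemma 9(a,c) gives

$$\langle u_1|\theta N'|u_0\rangle=\langle\Pi_0u_1|\theta N'|\psi\rangle+O(\epsilon)=O(\sqrt\epsilon).$$

The other cross term follows by conjugation, and the diagonal terms are covered by Lemma 9(c). Therefore

$$\langle w|\theta N'|w\rangle=O(\sqrt\epsilon).\tag{7}$$

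Assume $w\ne0$ and consider the state $w/\|w\|$. Copy the measured qubits other than $j$ coherently. Let $W$ consist of one set of copies and the delivered qubits other than $j$. Let $V$ be the complement of $S_iS_jW$, and let $Z_j$ be the outcome of measuring $Z$ on $S_j$.

Dephasing one conditioning qubit raises a conditional entropy by at most one. By duality,

$$H(S_i|W)+H(S_i|VZ_j)\le1,\qquad H(S_i|WZ_j)+H(S_i|V)\le1.$$

Use the first inequality for the first kind of change, and the second for the second kind. In either case, the two conditioning systems are those tested by (6) and (7).

One of the two entropies is at most $1/2$. By Fact 1, the corresponding state is at constant distance from the state in which $S_i$ is maximally mixed and independent. So some expectation in (6) or (7) has modulus at least $c\|w\|^2$. It follows that $\|w\|^2\le C\sqrt\epsilon$, and Lemma 8(b) finishes the proof. $\square$

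*Proof of Proposition 7.* Divide the chain into blocks of length $m$. We may assume that $m$ divides $n$, since placing copies of $\rho$ side by side changes neither $\sigma$ nor $I_{\rm cut}$.

Let $I$ be the block containing $i$. Split $W$ into the parts $W_{\rm in}$ and $W_{\rm out}$ that come from inside and outside $I$. Put $\zeta_i=\mathbb E\,I(S_i;W_{\rm out}|W_{\rm in})$.

*Step 1: distant sites matter little.* Label all sites, including $i$, and let $F=I(W_{\rm in};W_{\rm out})$. The chain rule gives $0\le F\le I(S_I;S_{I^c})\le2\kappa$, and

$$\zeta_i=\mathbb E[F\,|\,\ell_i=\mathsf B]-\mathbb E[F\,|\,\ell_i=\mathsf E].$$

By Cauchy–Schwarz,

$$\sum_{i\in I}\zeta_i=\frac1\beta\,\mathbb E\Big[F\sum_{i\in I}(1_{\ell_i=\mathsf B}-1_{\ell_i=\mathsf E})\Big]\le\frac{2\kappa\sqrt{2\beta m}}\beta\le6\kappa\sqrt m.\tag{8}$$

*Step 2: exchanging labels within a block changes little.* Let $\ell'$ be $\ell$ with $\mathsf B$ and $\mathsf E$ exchanged inside $I$ only. It has the same law as $\ell$.

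For a function $f$ from $\{\pm1\}^r$ to a Hilbert space, Fourier expansion gives Enflo's inequality [Enf69],

$$\mathbb E\|f(x)-f(-x)\|^2\le\sum_j\mathbb E\|f(x)-f(x^{(j)})\|^2,$$

where $x^{(j)}$ is $x$ with coordinate $j$ flipped. Apply it to the $\mathsf B/\mathsf E$ labels in $I\setminus\{i\}$, conditional on all other data. Each flip consists of two steps of Lemma 10. Every label has probability at least $1/9$, so fixing one label raises $\mathbb E\,s$ by at most a factor of nine. Concavity then gives

$$\mathbb E\|u_X(\ell)-u_X(\ell')\|^2\le Cm\,\sigma_i^{1/8}.\tag{9}$$

*Step 3: comparison.* The algebras of $\ell$ and $\ell'|_I$ commute, while $X$ and $Z$ anticommute. Hence $u_X(\ell)$ and $u_Z(\ell'|_I)$ are orthogonal for the real inner product, and

$$q_X(\ell)\le\|u_X(\ell)-u_Z(\ell'|_I)\|^2\le3\|u_X(\ell)-u_X(\ell')\|^2+3\epsilon(\ell')^2+3\|u_Z(\ell')-u_Z(\ell'|_I)\|^2.$$

By (9) and Lemma 8, $\mathbb E\,q_X\le Cm\sigma_i^{1/8}+C\sqrt{\zeta_i}$. The same holds for $Y$ and $Z$. By (8), the average $\bar q$ of $q_\theta$ over $i,\theta,\ell$ satisfies

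$$\bar q\le Cm\sigma^{1/8}+C\big(\kappa/\sqrt m\big)^{1/2}.$$

On the other hand, (3) implies $\|\rho_{\theta W}-\frac{\mathbb 1}2\otimes\rho_W\|_1\le\sqrt{q_\theta}$. Fact 1 gives $1-H(\theta|\ell)\le Cq_\theta^{1/4}$, and so $1-\sigma\le C\bar q^{1/4}$.

We may assume $\sigma\le1/2$, so that $\bar q\ge c$. Taking $m$ to be a large constant multiple of $(1+\kappa)^2$ yields $\sigma\ge cm^{-8}$. $\square$

### 3.3 Upper bound for the two-qubit channel

**Proposition 11.** For $0<\eta\le1/4$ and $\kappa\ge0$,

$$Q_\kappa(\mathcal L_\eta)\le1-\frac\eta2-\frac{c\,\eta}{(1+\kappa)^{16}}+8\eta^2 .$$

*Proof.* Fix an input with $I_{\rm cut}\le\kappa$. Let $L$ be the set of uses on which the controlled gate acts. On the other uses, let $W$ consist of the delivered shields and the outcomes, and let $W'$ consist of the erased shields and the outcomes.

Let $x=(x_1,\dots,x_n)$ be the computational-basis values of the keys. Dephasing the keys can only increase the receiver's entropy, and it leaves the environment unchanged. Hence

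$$I_c\le\mathbb E\big[H(xW)-H(S_L^{\rm out}W')\big],$$

where $S_i^{\rm out}$ is $S_i$ after $\theta_i^{x_i}$ has been applied.

We replace each $S_i^{\rm out}$ by the outcome $\Theta_i$ of measuring $\theta_i$ on it, in increasing order of $i\in L$. Put

$$\delta_i=1-H(x_i\,|\,x_{>i}W'S_L)\ge0 .$$

Step $i$ raises the entropy by the relative entropy between the current state and its dephased version. The current state is the output of a channel acting on $x_ix_{>i}W'S_L$. Its dephased version is the output of the same channel when $x_i$ is replaced by an independent uniform bit. By data processing, the increase is at most $\delta_i$.

The systems $W$ and $W'$ have the same law. With $\Delta=n-\mathbb E\,H(x|W')\ge0$, we obtain

$$I_c\le n-\Delta-\mathbb E\,H(\Theta_L|W')+\mathbb E\sum_{i\in L}\delta_i .$$

The value of $\delta_i$ is the same whether $i\in L$ or $S_i$ is erased. Also $\sum_{i=1}^n\delta_i=n-H(x|W'S_L)$. Therefore

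$$\mathbb E\sum_{i\in L}\delta_i\le\frac{3\eta}{1-\eta}\,\mathbb E\sum_{i=1}^n\delta_i\le\frac{3\eta}{1-\eta}(\Delta+2\eta n)\le\Delta+8\eta^2n .$$

Finally, $H(\Theta_L|W')\ge\sum_{i\in L}H(\Theta_i|W'\Theta_{L\setminus i})$. In each term, the other sites of $L$ act as measured sites. This is the setting of Proposition 7 with $\beta=(1-\eta)/3$, so $\mathbb E\,H(\Theta_L|W')\ge\eta n(1+\sigma)/2$. $\square$

## 4 Lower bounds on the quantum capacity

In this section we construct inputs whose rates exceed the bounds of Section 3.

### 4.1 The diluted depolarizing channel

At the hashing point, $0.189<p<0.19$. Put

$$q=\frac{2p}3,\qquad\lambda=1-\frac{4p}3,\qquad s=\frac{2\sqrt{p(1-p)/3}}{1-q},\qquad g=q+(1-q)s .$$

Then $q>0.126$ and $(1-q)s>0.452$. Consequently,

$$g>0.578>0.56>\lambda^2,\qquad q+(1-q)s^2>0.33>\lambda^4.\tag{10}$$

Let $\Delta(w)$ be the coherent information of $\mathcal D^{\otimes w}$ at the parity-check state $2^{-w}(\mathbb 1+Z^{\otimes w})$. Part (a) below is known. Part (b) quantifies the fact that long blocks, and in particular one-check codes, beat hashing at this noise level; see [Dep26, Loc26].

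**Lemma 12.** We have

(a) $Q^{(1)}(\mathcal D)=0$,

(b) $|\Delta(w)|\le1$ and $\Delta(w)\ge\dfrac{g^w}{4(w+1)}-\lambda^{2w}$.

*Proof.* Define

$$\varphi(z)=1-h\Big(\frac{1+\sqrt z}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{z^k}{2k(2k-1)} .$$

For an input diagonal in the $Z$ basis, the environment splits into two blocks. The block of $X,Y$ errors has weight $q$ and reveals the input bit. The block of $\mathbb 1,Z$ errors has weight $1-q$ and holds $\sqrt\alpha|0\rangle\pm\sqrt{1-\alpha}|1\rangle$, where $\alpha=(1-p)/(1-q)$ and $4\alpha(1-\alpha)=s^2$.

(a) By covariance, the coherent information depends only on the squared Bloch radius $z$. It equals

$$f(z)=\text{const}-\varphi(\lambda^2z)+q\varphi(z)+(1-q)\varphi(1-s^2+s^2z).$$

The Taylor coefficients of $\varphi''$ are positive and increasing. Hence both $\varphi''(z)$ and $(1-z)\varphi''(z)$ are increasing, and

$$f''(z)\ge\big[q+(1-q)s^2-\lambda^4\big]\varphi''(z)\ge0 .$$

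Since $f(0)=f(1)=0$, convexity gives $f\le0$.

(b) Let $U$ be the parity of a uniform $w$-bit input. The two parity states are related by a Pauli operator, and their average has coherent information zero. Thus $\Delta(w)=I(U;E^w)-I(U;B^w)$, which lies in $[-1,1]$. The receiver's term is $\varphi(\lambda^{2w})\le\lambda^{2w}$.

Condition on $j\ge1$ environment systems lying in the $\mathbb 1,Z$ block, and on the bits revealed by the others. Let $\mathsf p$ be the product distribution $(\alpha,1-\alpha)^{\otimes j}$. The two environment states split into blocks indexed by pairs $\{x,\bar x\}$ of complementary strings. In each block they are proportional to the pure states $\sqrt{\mathsf p(x)}|x\rangle\pm\sqrt{\mathsf p(\bar x)}|\bar x\rangle$.

Since $h(t)\ge2\min(t,1-t)$, the information about $U$ is at least

$$\sum_x\min\{\mathsf p(x),\mathsf p(\bar x)\}\ge\binom j{\lceil j/2\rceil}\Big(\frac s2\Big)^j\sqrt{\frac{1-\alpha}\alpha}\ge\frac{s^j}{4(j+1)} .$$

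The final bound also holds for $j=0$. Averaging over $j\sim\operatorname{Bin}(w,1-q)$ gives $I(U;E^w)\ge g^w/(4(w+1))$. $\square$

Take a uniformly random pure stabilizer state on $r+k$ qubits. Let $f_r(k)$ be the expected coherent information of $\mathcal D^{\otimes k}$ at its $k$-qubit marginal. Note that $|f_r(k)|\le r$.

**Lemma 13.** There are constants $\mu$ and $r$ such that $\mathbb E_{k\sim{\rm Poisson}(\mu)}f_r(k)>0$.

*Proof.* Up to sign, a given nonidentity Pauli operator is a stabilizer with probability $1/(2^{r+k}+1)$. Two distinct ones are both stabilizers with probability at most $2\cdot4^{-r-k}$.

Let $m$ count the nonidentity stabilizers supported on the $k$ qubits. Then $\mathbb E\,m(m-1)\le2\cdot4^{k-r}$. The coherent information is zero when $m=0$. It is $\Delta(w)$ when $m=1$ and the stabilizer has weight $w$. In every case it differs from the sum of $\Delta$ over these $m$ stabilizers by at most $(r+1)m(m-1)$. Therefore

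$$2^rf_r(k)=2^{-k}\sum_{w=1}^k\binom kw3^w\Delta(w)+O\big((r+1)2^{-r}4^k\big).$$

Put $y=3\mu/2$. By Lemma 12(b),

$$\lim_{r\to\infty}2^r\,\mathbb Ef_r(k)=e^{-\mu/2}\sum_{w\ge1}\frac{y^w}{w!}\Delta(w)\ge e^{-\mu/2}\Big(\frac{e^{gy}-1-gy}{4gy}-e^{\lambda^2y}\Big).$$

By (10), this is positive for large $\mu$. Fix such a $\mu$ and then take $r$ large. $\square$

*Proof of Theorem 1.* Part 2 follows from Proposition 6 and Lemma 12(a). The bound $Q\le\eta$ follows from (1). It remains to construct the code state.

Fix $\mu$ and $r$ as in Lemma 13. Let $n=\lceil\mu/\eta\rceil$ and $\nu=\lceil2\log n\rceil$. Start with a memory of $\nu$ qubits. Of these, $r$ are maximally entangled with a reference $R$ and the others are in $|0\rangle$.

Repeat the following step $n-\nu$ times: append a qubit $|0\rangle$, apply an independent uniformly random Clifford unitary to the $\nu+1$ qubits, and emit one qubit. Then apply a uniformly random Clifford unitary to the memory and emit all of it. The resulting state has bond dimension at most $2^\nu\le2n^2$.

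Fix the measurement bases and a set $L$ of size $k$ that avoids the last $\nu$ sites. Perform each measurement as soon as its qubit is emitted. Let $K$ consist of $R$ and the qubits of $L$ emitted so far.

Suppose that $K$ is maximally mixed before a step. After the fresh qubit is appended, there are at most $2^{r+k+\nu+1}$ stabilizers. Each nonidentity stabilizer acts nontrivially on the $\nu+1$ qubits. The Clifford unitary moves that action entirely onto the emitted qubit with probability $3/(4^{\nu+1}-1)\le4^{-\nu}$.

Except with probability $2^{r+k+1-\nu}$, therefore, $K$ and the emitted qubit are jointly maximally mixed. In that case $K$ stays maximally mixed, whether the qubit is measured or added to $K$. By induction, $K=RA_L$ is maximally mixed before the last step, except with probability $n2^{r+k+1-\nu}$.

On this event, up to a Clifford unitary on the memory, the state is a maximally entangled state between $K$ and part of the memory, tensored with $|0\rangle$'s [FCY+04]. Any Clifford unitary on $K$ can be transposed onto the memory and absorbed into the last random Clifford unitary. Hence the law of the state of $K$ after the final measurements is Clifford invariant. It is therefore uniform on pure stabilizer states.

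The set $L$ meets the last $\nu$ sites with probability at most $\eta\nu$, and $\mathbb E\,2^{|L|}\le e^{\mu+1}$. All conditional coherent informations lie in $[-r,r]$. By (1), the expected coherent information of the code is

$$\mathbb E_{k\sim\operatorname{Bin}(n,\eta)}f_r(k)+O(\eta\nu+1/n).$$

As $\eta\to0$, this tends to the positive constant in Lemma 13. Some choice of the Clifford unitaries therefore has rate at least $c\eta$. $\square$

### 4.2 The two-qubit channel

*Proof of Theorem 2.* Proposition 11 gives the bound on $Q_\kappa$. Letting $\kappa\to\infty$ gives $Q(\mathcal L_\eta)\le1-\eta/2+8\eta^2$.

For the lower bound, take $n=\lceil1/\eta\rceil$ uses, maximally mixed keys, and a Haar-random pure state of the shields. In the notation of Proposition 11,

$$I_c=n+\mathbb E\big[H(W)-H(\Theta_LW')\big].$$

Condition on the labels and on the public outcomes. Let $k=|L|$, and let $b$ and $e$ count the delivered and erased shields. These $k+b+e$ qubits are again in a Haar-random pure state.

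Given $\Theta_L$, the state of the delivered and erased shields is pure, so $H(\Theta_LW')\le k+\min(b,e)$. The expected purity of the delivered shields is at most $2^{-b}+2^{-e-k}$ [Lub78]. With $t=b-e$, Jensen's inequality gives

$$\mathbb E\,H(W)\ge\min(b,e+k)-2^{1-|t-k|}.$$

The conditional expectation of $H(W)-H(\Theta_LW')$ is therefore at least

$$-k\,1_{t<k}-2^{1-|t-k|}.$$

Given $k$, the variable $t$ is a sum of $n-k$ independent uniform elements of $\{-1,0,1\}$. It is symmetric, and its atoms have probability at most $C/\sqrt{n-k+1}\le C(1+k)/\sqrt n$. Since $k\sim\operatorname{Bin}(n,\eta)$ has bounded moments,

$$\mathbb E\,I_c\ge n-\frac{\eta n}2-\frac{C\,\mathbb E(1+k)^3}{\sqrt n}\ge n\Big(1-\frac\eta2-C\eta^{3/2}\Big).$$

This proves the estimate of $Q$.

If an input with $I_{\rm cut}=\kappa$ has rate at least $Q-\eta^{3/2}$, the two bounds give $(1+\kappa)^{-16}\le C\sqrt\eta$. For $\eta=\varepsilon^{2/3}$, this says $1+\kappa\ge c\,\varepsilon^{-1/48}$. The claim about bond dimension follows from $\kappa\le2\log D$. $\square$

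### 4.3 Consequences for local circuits

*Proof of Corollary 3.* A gate on two $d$-dimensional systems has operator Schmidt rank at most $d^2$. The code state thus has Schmidt rank at most $d^{2t}$ across each cut, so $I_{\rm cut}\le4t\log d$. In the ansatz of [ZMFW25, Section 4.2], at most two gates act on each pair of neighbouring inputs. Theorem 1 now gives part 1.

For part 2, each Kraus operator $K$ of the instrument has operator Schmidt rank at most $d^{2t}$ across each cut. Given its outcome, the shared state is the channel output for the code state proportional to $(K\otimes\mathbb 1)|\Phi\rangle^{\otimes n}$, where $|\Phi\rangle$ is maximally entangled. This code state has $I_{\rm cut}\le4t\log d$. Averaging over outcomes gives the bound.

For both $\mathcal D_\eta$ and $\mathcal L_\eta$, the receiver can undo a known Pauli operator applied to the input. Teleportation therefore identifies $Q$ with the one-way distillable entanglement of the Choi state [BDSW96]. $\square$

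## 5 Concluding remarks

We have shown that faster entropy evaluation and longer blocks would not make the interleaved local unitary ansatz a general approximation to the quantum capacity. Already for qubit inputs, no bounded number of sweeps guarantees a constant fraction of $Q$. For two-qubit inputs, accuracy $\varepsilon$ can require a number of sweeps polynomial in $1/\varepsilon$.

These are worst-case statements. In both theorems the channel varies with $\eta$, and we make no claim about the particular channels studied numerically in [ZMFW25]. The logarithmic threshold in Theorem 1 is optimal, but we have not optimized the exponents $1/8$ and $1/48$.

Several questions remain. Our bounds concern rates, and we do not know whether bounded cut information always suffices to detect that $Q>0$. We also do not know whether a single small channel has $Q-Q_\kappa\ge\kappa^{-O(1)}$ for all large $\kappa$. Finally, tree networks and shallow two-dimensional circuits can have unbounded cut information, so they may escape these limits while keeping few parameters.
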